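# ANONYMOUS COMPARISONS, EXACT POLICY: THE OPTIMAL COST OF ALIGNMENT UNDER AGGREGATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

What does it take to recover the KL-regularized optimal policy when the learner sees only semantic classes and a judge's verdicts? Direct preference optimization (DPO) is known to misallocate mass in this setting. We show that the usual data defeat every algorithm, give a collection protocol that works, and prove that its cost is optimal. If each response is judged once, then for every KL coefficient $\beta\ne1$ two environments can agree on ranked lists of all lengths and have nearly opposite optimal allocations. If list length and reuse are both bounded, polynomial sample complexity is impossible. Adaptive reuse removes both obstructions. For $\beta\le1$ and coverage $C$, after a calibration that succeeds with high probability, our protocol draws exact independent samples from the optimal policy. Each costs $O(\Lambda)$ expected pairwise comparisons, where $\Lambda=C\{1+(\beta\log C)^{-2}\}$. It uses no reward model and no bound on the reward range or the number of responses. Its labels make DPO commute with aggregation on every connected graph. The minimax cost of regret $\varepsilon$ on $n$ classes is $\Theta(\beta n\Lambda/\varepsilon)$, with universal constants. In particular, once $\log C\ge1/\beta$, noisy comparisons are as efficient as exact reward evaluations.

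## 1 INTRODUCTION

A learner can recover the optimal policy without reading any response, provided it can ask about the same response again. We determine how many questions this takes and which ways of asking cannot work.

Consider the router of Anonymous (2027). It allocates probability among response intents. A judge compares texts drawn from the intents, and the router receives only intent identifiers and outcomes. The benchmark is the intent marginal $p^{\mathrm F}_\beta$ of the policy that is optimal over all texts,

$$\pi^{\mathrm F}_\beta(y)\propto\pi_{\rm ref}(y)e^{r(y)/\beta}.\tag{1}$$

That paper proves that population DPO can fit every observed probability and miss this benchmark. Its sharp rates concern a small reward law common to all classes. Its exact repairs need information about the environment, such as tailored weights or the within-class laws. Two questions remain. Could another estimator, or longer ranked lists, recover the benchmark? If not, what data would, and how much of it?

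**Obstruction, repair, and cost.** Theorem 1 shows that no estimator succeeds from freshly drawn texts unless $\beta=1$, whatever the list length. Theorem 2 characterizes the interfaces that allow polynomial sample complexity. Our main results are Theorems 3 and 4. The first samples exactly from (1) by comparing candidates with one retained text. The second shows that the resulting learner is minimax optimal, jointly in the accuracy, the number of classes, the coverage and the KL coefficient:

$$N^*(\varepsilon)\asymp\frac{nC}{\varepsilon}\left(\beta+\frac1{\beta\log^2C}\right).\tag{2}$$

The within-class laws may be unknown, different and arbitrarily wide. The appendices contain the proofs.

## 2 RELATED LITERATURE

**From comparisons to policies.** Finite-sample analyses of DPO (Rafailov et al., 2023) and of KL-regularized preference learning typically assume a realizable reward or policy class (Zhao et al., 2024; Han et al., 2026). Chen et al. (2025) use exploration to avoid exponential dependence on the reward range in that setting. Aggregation breaks realizability (Anonymous, 2027). We assume no function class, and the reward range does not enter (2).

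**Sampling from a tilted reference.** With access to rewards or likelihood ratios, the cost of rejection sampling is governed by coverage (Block & Polyanskiy, 2023; Huang et al., 2025). Liu et al. (2024) apply it with a fitted reward model. Comparison-driven chains sample at the judge's own scale, which is $\beta=1$ here (Sanborn & Griffiths, 2007; Fotakis et al., 2022). Recent comparison-based methods target a chain's stationary law (Koriyama & Liang, 2026) or a maximizer (Karlekar et al., 2026). The closest exact method for an adjustable temperature is the exponential Bernoulli race of Dughmi et al. (2017). It takes a finite list of bounded values and has cost polynomial in the list size and inverse temperature. We obtain the optimal order, using only comparisons.

**Tools.** Our acceptance test is a Bernoulli factory (Keane & O'Brien, 1994). Its walks and thinning adapt Huber (2016; 2017), and its fractional powers follow Mendo (2019). The knockout tournament is that of Falahatgar et al. (2017). Lemma A.4 is a version for our observation model of the adaptive lower bound of Lee & Valiant (2021) for mixtures of coins. We prove each tool in the form needed. The new steps in the upper bound are an exact test with early exit and a calibration that loses no factor of $\log C$.

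**Latent strengths.** Rankings ignore a common change of time. The same ambiguity appears in mixed proportional hazard models (Elbers & Ridder, 1982; Ridder, 1990), where repeated spells resolve it (Honoré, 1993). We use both ideas. Diel et al. (2020) bound the excess likelihood risk for a latent strength law when each item is compared a few times. Theorem 2 shows that policy regret admits no polynomial rate under such designs.

## 3 MAIN RESULTS

### 3.1 Experiment, target, and protocols

An environment consists of a finite response set, a real reward $r$, a positive reference $\pi_{\rm ref}$, and a partition into $n\ge2$ classes with known reference masses $\rho$. Put

$$\omega(y)=\frac{e^{r(y)/\beta}}{\mathbb E_{\pi_{\rm ref}}e^{r/\beta}},\qquad f_\beta(z)=\beta\log\mathbb E_{\pi_{\rm ref}(\cdot\mid z)}e^{r/\beta}.$$

Then $\pi^{\mathrm F}_\beta=\omega\pi_{\rm ref}$ and $p^{\mathrm F}_\beta(z)\propto\rho_ze^{f_\beta(z)/\beta}$. Following Anonymous (2027), a class allocation $p$ has regret

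$$\mathrm{Reg}_\beta(p)=\beta\,\mathrm{KL}(p\|p^{\mathrm F}_\beta).$$

The environment has *coverage* $C$ if $\omega\le C$.

A *protocol* may draw independent texts from any conditional $\pi_{\rm ref}(\cdot\mid z)$. It holds each draw as an opaque handle with a class label. It may submit any list of distinct handles to the judge, who returns a Plackett–Luce ranking with strengths $w=e^r$. Equivalently, each listed text receives a new independent exponential clock of rate $w$, and texts are ranked by increasing clock. For a pair, $y$ beats $y'$ with probability $\sigma(r(y)-r(y'))$, where $\sigma(t)=1/(1+e^{-t})$.

Protocols may be adaptive and randomized. Their cost is the number of *presentations*, that is, the sum of the list lengths. A *$(k,m)$-protocol* uses lists of length at most $k$ and presents each draw at most $m$ times, where $2\le k\le\infty$ and $1\le m\le\infty$. The data of Anonymous (2027) correspond to $(k,m)=(2,1)$.

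The *sample complexity* of a family of environments is the least budget with which some protocol attains $\mathrm{Reg}_\beta(\hat p)\le\varepsilon$, with probability at least $2/3$, in every member. Implicit constants are universal, except in Theorem 2 and its proof.

### 3.2 Fresh lists do not determine the policy

**Theorem 1 (Identical rankings, opposite targets).** *Let $\beta>0$, $\beta\ne1$, and $\eta>0$. There are two environments with $n=2$ and uniform $\rho$ such that:*

*(i) every $(\infty,1)$-protocol has the same transcript law in both;*

*(ii) $p^{\mathrm F}_\beta(1)\ge1-\eta$ in one and $p^{\mathrm F}_\beta(1)\le\eta$ in the other.*

The construction replaces each integer strength $W$ by a sum of $W$ independent copies of one positive variable. This only reparametrizes the clocks. It preserves the ratios of the class means of $W$, which give the target at $\beta=1$. It can reverse the ratios of every other positive moment.

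### 3.3 Which interfaces permit efficient learning

**Theorem 2 (Polynomial learnability).** *Fix $n\ge2$, $\rho$, $\beta>0$ and $R\ge2$. Let $N_{k,m}(\varepsilon)$ be the sample complexity of $(k,m)$-protocols for rewards in $[-R,R]$. It is bounded by a polynomial in $1/\varepsilon$ if and only if*

$$m=\infty,\qquad\text{or}\qquad k=\infty\ \text{ and }\ (m\ge2\text{ or }\beta=1).$$

*If $m=1$ and $\beta\ne1$, then $N_{k,m}(\varepsilon)=\infty$ for all small $\varepsilon$. If $k$ and $m$ are finite, then $\varepsilon^aN_{k,m}(\varepsilon)\to\infty$ as $\varepsilon\downarrow0$, for every $a$.*

Thus a fixed number of annotators per text never gives a polynomial rate on bounded lists, under any adaptive schedule. An efficient pairwise protocol must reuse some texts more often as its budget grows.

### 3.4 Exact sampling and exact preservation

For $0<\beta\le1$ and $C\ge2$, define

$$\Lambda=C\left(1+\frac1{(\beta\log C)^2}\right).\tag{3}$$

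**Theorem 3 (Exact sampling from comparisons).** *Let $0<\beta\le1$, $C\ge2$ and $0<\delta\le1/2$. There is a pairwise protocol, depending only on these parameters and on draws from $\pi_{\rm ref}$, with the following properties in every environment of coverage $C$.*

*(i) A calibration phase uses $O(\Lambda\log^2(1/\delta))$ comparisons in expectation and succeeds with probability at least $1-\delta$.*

*(ii) Conditional on any successful calibration, the protocol outputs an unlimited sequence of independent texts with law exactly $\pi^{\mathrm F}_\beta$. Each output uses $O(C)$ draws and $O(\Lambda)$ comparisons in expectation.*

The protocol is a rejection sampler. Measuring each candidate's reward to precision $\beta$ would cost at least order $C/\beta^2$ per output. However, all but a fraction $C^{-1/2}$ of candidates lie at least $\frac12\beta\log C$ below the largest reward that coverage allows. A coarse test can dismiss them. The difficulty is that such screening changes the output law by an unknown amount. We correct it with the identity

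$$\underbrace{\frac{(2x)^J}{\sum_{j=0}^J(2x)^j}}_{\text{screen}}\cdot\underbrace{\sum_{j=0}^J2^{j-J-1}\,\frac{x^j}{2}}_{\text{correction}}=\frac{x^J}{4},\qquad J\in\mathbb N.\tag{4}$$

The screen is a gambler's ruin probability and is cheap to simulate for poor candidates. The correction is a mixture of probabilities that can also be simulated. Only survivors pay for it.

**Corollary 1 (DPO commutes with aggregation).** *After a successful calibration, label a class pair $(i,j)$ as follows. Choose one of the two classes by a fair coin, draw a text from it, and apply the sampler's acceptance test. Repeat until a text is accepted, and declare its class the winner. Then*

$$\Pr(j\text{ wins})=\sigma\big((f_\beta(j)-f_\beta(i))/\beta\big).$$

*Population DPO on these labels, at training temperature one, returns $p^{\mathrm F}_\beta$ on every connected comparison graph with any positive weights.*

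### 3.5 The sharp sample complexity

**Theorem 4 (Minimax cost of the fine-optimal allocation).** *Let $0<\beta\le1$, $C\ge2$, $n\ge2$ and $0<\varepsilon\le10^{-5}\beta$, and let $\rho$ be uniform. Over environments of coverage $C$, unrestricted protocols have sample complexity*

$$N^*(\varepsilon)\asymp\frac{\beta n\Lambda}{\varepsilon}.$$

*The upper bound uses only pairs and holds for every $\rho$. The lower bound holds even if each presentation reveals its clock. If each presentation reveals the exact reward, order $\beta nC/\varepsilon$ presentations are still necessary.*

Revealing a clock is the same as revealing the reward plus Gumbel noise. Hence neither long lists nor these noisy scores improve on pairs by more than a constant factor. When $\beta\log C\ge1$, exact rewards do not either.

**Corollary 2 (Optimality of the sampler).** *There is a universal $c>0$ such that returning one text within total variation $c$ of $\pi^{\mathrm F}_\beta$, in every environment of coverage $C$, requires $\Omega(\Lambda)$ expected presentations in the worst case.*

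## 4 DISCUSSION

**What aggregation costs.** Hiding the content of responses is compatible with regret of order $1/N$ from $N$ presentations. Discarding each response after one judgment is not, when $\beta\ne1$. The sampler never uses the partition, so one run serves all partitions. It can also be calibrated separately at $T$ prompts with $\delta=1/(10T)$. With constant probability, $O(\Lambda T\log^2(2T))$ comparisons then yield $T$ demonstrations of the optimal policy for supervised training.

**Two necessary restrictions.** Under coverage alone, the calibration failure probability cannot be zero. For $\beta>1$, pairwise protocols need order $\varepsilon^{-\beta}$ comparisons even when $C=n=2$, so the rate in Theorem 4 does not extend. Appendix C proves both facts.

**Scope.** The judge follows the Plackett–Luce model exactly, and repeated judgments are conditionally independent. The protocol is sequential and needs an upper bound on coverage. We have not optimized its constants or its dependence on $\delta$. For finite $k$ and $m$, Theorem 2 excludes polynomial rates without identifying the rate.

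## A LEMMAS

For $x>0$, an *$x$-coin* shows heads with probability $x/(1+x)$. The procedures below do not know $x$. All calls use fresh randomness, so the expected costs of nested procedures multiply by Wald's identity.

**Lemma A.1 (Operations on coins).**

*(a) For known $c>0$, an $x$-coin yields a $cx$-coin. The expected number of flips is at most $\min\{1/c,1+x\}$ if $c\le1$, and at most $c$ otherwise.*

*(b) Let a walk start at $0$ and step $+1$ on heads and $-1$ on tails. For integers $i,j\ge1$, it hits $j$ before $-i$ with probability*
$$\frac{x^j(1+\dots+x^{i-1})}{1+\dots+x^{i+j-1}}.$$
*Its expected exit time is at most $(i+j)^2$, and at most $3$ if $i=1$ and $x\le1/2$. Taking $i=j$ gives an $x^j$-coin in at most $4j^2$ expected flips.*

*(c) With $O(1)$ expected flips, uniformly in $x$, one can generate a bit whose mean is exactly $x/2$ if $x\le1$ and at least $1/3$ if $x\ge1$.*

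*(d) For $0\le\gamma<1$, bits of mean $p>0$ yield a bit of mean $p^\gamma$, using at most $1/p$ input bits in expectation.*

*Proof.* (a) For $c\le1$, keep every tail, keep a head with probability $c$, and otherwise repeat. The kept outcome has odds $cx$, and the expected cost is $(1+x)/(1+cx)$. For $c>1$, exchange heads and tails.

(b) The probability is the gambler's ruin formula. Let $S_t$ be the position. For $x\ge1$, the process $(S_t+i)^2-t$ is a submartingale until exit. For $x\le1$, so is $(j-S_t)^2-t$. This gives the general time bound. If $x\le1/2$, the drift is at most $-1/3$, which gives the bound for $i=1$.

(c) Put $c_l=(l+1)/(l+2)$. Start at position $i=1$ and level $l=0$. At level $l$, flip $c_lx$-coins, decreasing $i$ on heads and increasing it on tails. Return $1$ on reaching $i=0$. On reaching $i=(l+2)^2$, pass to level $l+1$ with probability
$$(c_l/c_{l+1})^i=(1-1/i)^i\le e^{-1},$$
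and otherwise return $0$. By (a) and (b), the expected cost is at most $2\sum_{l\ge0}e^{-l}(l+2)^4$.

Consider the value $(c_lx)^i$, set to zero when $0$ is returned. Its expectation is preserved by level changes. It is also preserved by steps, since $(v\cdot v^{i-1}+v^{i+1})/(1+v)=v^i$. For $x\le1$ it is therefore a bounded martingale that starts at $x/2$ and ends at the output. For $x\ge1$, the first step returns $1$ with probability at least $1/3$.

(d) At step $s=1,2,\dots$, draw a bit. If it is $1$, return $1$. Otherwise return $0$ with probability $\gamma/s$, and continue with the remaining probability. By the binomial series, the probability of returning $0$ is
$$\sum_{s\ge1}(1-p)^s\frac\gamma s\prod_{i<s}\Big(1-\frac\gamma i\Big)=1-p^\gamma.$$
The procedure stops no later than the first $1$. □

**Lemma A.2 (Exact powers with early exit).** *Let $J\ge1$ be real and put $u=x^J$. From an $x$-coin one can generate a bit whose mean $a(u)$ satisfies*
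$$a(u)=\kappa u\quad(u\le1),\qquad \tfrac1{36}\min\{u,1\}\le a(u)\le\min\{u,1\}\quad(u>0),\tag{5}$$
*where $\kappa\in[1/8,1/4]$ depends only on $J$. The expected number of flips is $O(1+J^2\mathbf 1\{x>1/4\})$.*

*Proof.* Write $J=J_0+\gamma$ with $J_0=\lfloor J\rfloor$. Run the following stages in order, returning $0$ at the first failure and $1$ if all pass.

1. Run the walk with $2x$-coins. Pass if it hits $J_0$ before $-1$.
2. Choose $j\in\{0,\dots,J_0\}$ with probability $2^{j-J_0-1}$, and fail with the remaining probability. Pass if Lemma A.1(c), applied to $x^j$-coins, returns $1$.
3. Generate bits from $x$-coins by Lemma A.1(c). Pass if Lemma A.1(d), applied to these bits, returns $1$.

Suppose $x\le1$. By (4), the first two stages both pass with probability $x^{J_0}/4$. The third passes with probability $(x/2)^\gamma$. Thus $\kappa=2^{-2-\gamma}$. If $x>1$, the three passing probabilities are at least $1/2$, $1/6$ and $1/3$. This proves (5).

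The first two stages always cost $O(J^2)$. If $x\le1/4$, the first costs $O(1)$, and the second is reached with probability at most $2^{-J_0}$. Their total is then $O(1)$. For $x\le1$, the third stage is reached with probability at most $x/4$ and uses at most $2/x$ expected bits. For $x>1$, it uses at most three. It therefore contributes $O(1)$. □

**Lemma A.3 (Knockout).** *Let $0<\eta\le1$ and $0<\delta\le1/2$. Among $d$ texts, $O(d\eta^{-2}\log(1/\delta))$ comparisons find one whose reward is within $\eta$ of the largest, with probability at least $1-\delta$.*

*Proof.* Put $\eta_l=\eta2^{-l/4}/6$, so that $\sum_{l\ge1}\eta_l<\eta$. In round $l$, pair the survivors, allowing one bye. Advance the majority winner of $O(\eta_l^{-2}\log(2^l/\delta))$ comparisons in each pair. Apply Hoeffding's inequality to the pair containing a best survivor. The best surviving reward drops by more than $\eta_l$ with probability at most $\delta2^{-l}$. Round $l$ has at most $2^{1-l}d$ pairs. Summing the errors and costs proves the claim. □

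**Lemma A.4 (Information in one text).** *A text has reward $g>0$ with probability $q$ and reward $0$ otherwise. Its clocks are observed up to a bounded stopping time $T$. Let $P_q$ be the law of the observations. For $q,q'\in(0,1/2]$,*
$$\mathrm{KL}(P_q\|P_{q'})\le24\,\frac{(q-q')^2}{q'}\min\{g^2,1\}\,\mathbb E_qT.$$

*Proof.* Let $M_t$ be the likelihood ratio of reward $g$ to reward $0$ after $t$ clocks. Under $P_0$ it is a product of independent copies of $X=e^g\exp(-(e^g-1)E)$, with $E$ standard exponential. We have $\mathbb EX=1$ and
$$\mathrm{Var}\,X=\frac{(e^g-1)^2}{2e^g-1}\le3g^2\qquad(g\le1).$$

Define $\psi(M)=(2-M)_+^2+2M-3$. It equals $(M-1)^2$ on $[0,2]$ and is at least $M-1$ beyond. Checking these two ranges gives
$$\frac{(M-1)^2}{1+q'(M-1)}\le\frac{\psi(M)}{q'}.$$
Since $dP_q/dP_0=1+q(M_T-1)$,
$$\mathrm{KL}(P_q\|P_{q'})\le\chi^2(P_q\|P_{q'})\le\frac{(q-q')^2}{q'}\,\mathbb E_0\psi(M_T).$$

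We bound the drift $\mathbb E\psi(MX)-\psi(M)$. For $M\le2$ it is at most $M^2\,\mathrm{Var}\,X$, because $\psi'$ is $2$-Lipschitz. For $M>2$ it equals $\mathbb E(2-MX)_+^2\le4\mathbb E(1-X)_+^2$. In both cases it is at most $4\,\mathrm{Var}\,X$. It is also at most $4$, since the linear part of $\psi$ has no drift. Hence it is at most $12\min\{g^2,1\}$.

Optional stopping and $\psi(1)=0$ give $\mathbb E_0\psi(M_T)\le12\min\{g^2,1\}\mathbb E_0T$. Finally, $\mathbb E_qT\ge(1-q)\mathbb E_0T\ge\mathbb E_0T/2$. □

**Lemma A.5 (Compounding is invisible).** *Suppose all strengths $W$ are positive integers. Let $\xi_1,\xi_2,\dots$ be independent copies of a positive, finitely supported variable. In every class, replace the law of $W$ by that of $\widetilde W=\xi_1+\dots+\xi_W$. Every $(\infty,1)$-protocol keeps its transcript law.*

*Proof.* The function $\phi(t)=-\log\mathbb Ee^{-t\xi}$ is an increasing bijection of $(0,\infty)$. Given $W$, the new clock $\widetilde T$ satisfies $\Pr(\widetilde T>t\mid W)=e^{-W\phi(t)}$. Thus $\phi(\widetilde T)$ is exponential with rate $W$. Each draw is presented at most once, so all clocks are independent. Applying $\phi$ to all of them changes no ranking. □

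**Lemma A.6 (Finitely many statistics miss a moment).** *Let $\Phi_i(\mu)=\int\varphi_i\,d\mu^{\otimes s_i}$ for $1\le i\le d$, where each $\varphi_i$ is bounded and real analytic on $(0,\infty)^{s_i}$. For every $\alpha>0$, there are finitely supported probability measures $\mu,\mu'$ on $[1,2]$ that agree on all $\Phi_i$ and have different $\alpha$th moments.*

*Proof.* Add the total mass as $\Phi_0$, and allow all nonzero, finitely supported positive measures on $[1,2]$. The functions
$$g_{i,\mu}(w)=\tfrac{d}{dt}\Phi_i(\mu+t\delta_w)\big|_{t=0}$$
are bounded and analytic on $(0,\infty)$. Choose $\mu_0$ so that their span $V$ has the largest possible dimension $D$. By homogeneity, we may assume that $\mu_0$ has mass one.

The function $w^\alpha$ is unbounded. By analyticity, it agrees on $[1,2]$ with no member of $V$. Choose a finite set $S\subset[1,2]$, containing the support of $\mu_0$, on which $V\oplus\mathbb Rw^\alpha$ restricts injectively.

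View measures on $S$ as vectors. The Jacobian of $(\Phi_0,\dots,\Phi_d)$ has rows $g_{i,\mu}|_S$, so its rank is at most $D$ at every positive vector. At $\mu_0$, appending the row $w^\alpha|_S$ gives rank $D+1$. This persists near $\mu_0$, in particular around some probability vector $\mu$ with full support. There the original Jacobian has constant rank $D$, and $w^\alpha|_S$ is outside its row space.

By the constant rank theorem, the level set through $\mu$ is locally a manifold tangent to the kernel of the Jacobian. The $\alpha$th moment has nonzero derivative along this manifold, which supplies $\mu'$. □

## B PROOFS OF THE MAIN RESULTS

Throughout, $\alpha=1/\beta$.

### B.1 Proof of Theorem 1

For an integer $K\ge2$, put $p=K^{-(1+\alpha)/2}$. Let the strength $W_1$ in class 1 equal $K^2$ with probability $p$ and $1$ otherwise. Let $W_2=K$. Then
$$\frac{\mathbb EW_1^\alpha}{\mathbb EW_2^\alpha}=\frac{1-p}{K^\alpha}+K^{(\alpha-1)/2},\qquad\frac{\mathbb EW_1}{\mathbb EW_2}=\frac{1-p}K+K^{(1-\alpha)/2}.$$
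Since $\alpha\ne1$, one ratio tends to zero and the other to infinity as $K\to\infty$. The first is the target odds of class 1.

Fix a large $K$. Apply Lemma A.5 with $\xi=1$ with probability $q$ and $\xi=v>0$ otherwise. As $v\downarrow0$,
$$\mathbb E\widetilde W_z^\alpha\to\mathbb E\,\mathrm{Bin}(W_z,q)^\alpha,$$
and the limit divided by $q$ tends to $\mathbb EW_z$ as $q\downarrow0$. The target odds of the compounded environment can therefore be made arbitrarily close to the second ratio. □

### B.2 Proof of Theorem 2

Constants here may depend on $n,\rho,\beta,R$, and on $k,m$ when finite. The lower bounds use one observation. Suppose two environments have targets $p,p'$ with $\varepsilon<\beta\|p-p'\|_1^2/8$. By Pinsker's inequality, no output has regret at most $\varepsilon$ in both. A successful protocol must then have transcript laws at total variation at least $1/3$.

**One use and $\beta\ne1$.** Give class 1 strength $1$ and all other classes strength $2$. Compound with $\xi$ uniform on $\{1/2,3/2\}$. All rewards remain in $[-2,2]$. Put $x=\mathbb E\xi^\alpha-1$, which is nonzero by strict Jensen. The ratio of $\alpha$th moments of class 2 to class 1 changes from $2^\alpha$ to $2^\alpha(1+x/2)/(1+x)$. The targets differ, while Lemma A.5 makes the transcript laws equal.

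**Finite $k$ and $m$.** Fix an integer $l\ge1$. Mark each draw from class 1 independently with probability $q$. A marked draw has strength distributed as $\mu$ on $[1,2]$, and every other draw has strength $1$. In a transcript, call two draws adjacent if they share a list.

Fix a transcript and a set of marked draws. Their joint probability is a factor independent of $\mu$, times one factor for each connected component of the marked set. A component of size $s$ contributes $\int\varphi\,d\mu^{\otimes s}$. Here $\varphi$ is the product of the ranking probabilities of the lists that meet the component.

A component of size at most $l$ meets at most $lm$ lists, each of length at most $k$. Only finitely many functions $\varphi$ arise in this way, and each is bounded and analytic. Lemma A.6 gives $\mu,\mu'$, independent of $q$, that match all these factors and have different $\alpha$th moments. The two joint laws agree on the event that all marked components have size at most $l$. Their total variation is therefore at most the probability of a larger component.

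Condition on a transcript with at most $N$ presentations, and fix $l+1$ draws. They enter at most $(l+1)m$ ranking probabilities, each in $[(2k)^{-k},1]$. By Bayes' rule, all are marked with conditional probability at most $(2k)^{km(l+1)}q^{l+1}$. The adjacency graph has degree at most $km$, so it has at most $N(km)^{2l}$ connected sets of size $l+1$. Hence the total variation is at most $A_lNq^{l+1}$ for a constant $A_l$.

The two targets differ in $\ell_1$ by at least $c_lq$, with $c_l>0$. Take $q$ to be a sufficiently large multiple of $\sqrt\varepsilon$. Then $N_{k,m}(\varepsilon)\ge c'_l\varepsilon^{-(l+1)/2}$ for all small $\varepsilon$. Since $l$ was arbitrary, the growth is superpolynomial.

In each remaining case we use $O(s^2)$ presentations to estimate the moments $\mathbb E_zw^\alpha$, up to a common factor. The relative error is $O(s^{-c})$, uniformly over environments, with probability tending to one. Normalizing gives regret $O(s^{-2c})$.

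**Unlimited reuse.** Draw one anchor and $s$ texts per class. Compare each text with the anchor $s$ times. Rewards are bounded, so Hoeffding's inequality gives all reward differences within $O(s^{-1/3})$. Average their exponentials $e^{\alpha(r-r_{\rm anchor})}$ within each class.

**Long lists and $\beta=1$.** Rank $s$ fresh draws from $\pi_{\rm ref}$. Given the strengths, the winner is in class $z$ with probability equal to that class's share of the total strength. The expected share is $p^{\mathrm F}_1(z)+O(s^{-1/2})$. Use the frequencies from $s$ independent lists.

**Long lists and two uses.** Draw $s$ texts from $\pi_{\rm ref}$ and have the same list ranked twice. Let $S_z(t)=\mathbb E_ze^{-tw}$ and $S=\sum_z\rho_zS_z$. If $T,T'$ are the two clocks of a text, then $U=S(T)$ and $U'=S(T')$ are each uniform. Define
$$H_z(u,v)=\Pr(\text{class }z,\ U\le u,\ U'\le v).$$
These functions and their sum are $1$-Lipschitz in each argument, and
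$$H_z(S(t),S(t'))=\rho_zS_z(t+t').$$

Put $\eta=s^{-1/3}$. By the Dvoretzky–Kiefer–Wolfowitz inequality, normalized ranks give every $U$ and $U'$ within $O(\eta)$, with probability tending to one. Hoeffding's inequality on a grid of mesh $\eta$, together with monotonicity, then gives uniform $O(\eta)$ estimates of all $H_z$.

Define $t_0$ by $S(t_0)=1/2$. The recursion $u_0=1$, $u_{j+1}=\sum_zH_z(u_j,1/2)$ yields $u_j=S(jt_0)$. Moreover,
$$H_z(u_j,1)=\rho_z\mathbb E_zX^j,\qquad X=e^{-t_0w}.$$
By the Lipschitz property, we estimate the $j$th moment of $X$ in every class within $O(j\eta)$.

The product $t_0w$ lies in $[e^{-2R}\log2,\,e^{2R}\log2]$. Thus $X$ lies in a fixed compact subinterval of $(0,1)$, near which $(-\log X)^\alpha=(t_0w)^\alpha$ is analytic. Its Chebyshev truncation of degree $d$ has uniform error $O(e^{-cd})$, and its monomial coefficients have absolute sum $e^{O(d)}$. Taking $d$ to be a small multiple of $\log s$ estimates each $t_0^\alpha\mathbb E_zw^\alpha$ within $O(s^{-c'})$. These quantities are bounded away from zero. □

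### B.3 Proof of Theorem 3 and Corollary 1

Replacing $C$ by $\max\{C,e^8\}$ changes $\Lambda$ by a bounded factor, so assume $C\ge e^8$. Put
$$b=\left\lceil\frac4{\beta\log C}\right\rceil,\qquad J=\frac1{\beta b}.$$
If $b=1$, then $J=1/\beta\ge1$. Otherwise $b<8/(\beta\log C)\le1/\beta$. Consequently
$$1\le J\le\min\{1/\beta,\tfrac14\log C\},\qquad4^J\le\sqrt C,\qquad b^2C\asymp\Lambda.\tag{6}$$
Expectations below are under $\pi_{\rm ref}$, so $\mathbb E\omega=1$.

**The acceptance test.** Fix an anchor $y_*$ and an offset $\theta\ge0$. For a candidate $y$, put $\Delta=r(y)-r(y_*)$. A comparison with the anchor is an $e^\Delta$-coin. Lemma A.1(a) turns it into an $e^{\Delta-\theta}$-coin, and Lemma A.1(b) into an $x$-coin with $x=e^{b(\Delta-\theta)}$. Apply Lemma A.2. The candidate is accepted with probability $a(u)$, where
$$u=x^J=\omega(y)/L,\qquad L=\omega(y_*)e^{\theta/\beta}.$$
By (6), $x>1/4$ implies $u>C^{-1/2}$. The expected number of comparisons is therefore
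$$O\Big(b^2\min\{e^\theta,1+e^\Delta\}\big(1+J^2\mathbf 1\{u>C^{-1/2}\}\big)\Big).\tag{7}$$
Calibration will find an anchor with $\omega(y_*)$ bounded below and an offset with $L\asymp C$.

**Finding the anchor.** Let $t$ be the least number with $\pi^{\mathrm F}_\beta(\omega\le t)\ge1/3$. Then $\pi^{\mathrm F}_\beta(\omega\ge t)\ge2/3$. Also $t\ge1/3$, because $\mathbb E[\omega\mathbf 1\{\omega\le t\}]\le t$.

Put $s=\log(4/\delta)$ and $d=\lfloor C^{1/4}\rfloor$. Form a shortlist from two sources:

- $\lceil3s\sqrt C\rceil$ fresh draws;
- the knockout winners of $\lceil6esC/d\rceil$ independent groups of $d$ fresh draws, each run with precision $1/b$ and error probability $1/2$.

We claim that the shortlist contains a text with $\omega\ge t$, with probability at least $1-\delta/4$. One of the sets $\{t\le\omega<\sqrt C\}$ and $A=\{\omega\ge\max(t,\sqrt C)\}$ has target mass at least $1/3$. If the first does, its reference mass is at least $1/(3\sqrt C)$. The fresh draws then miss it with probability at most $e^{-s}$.

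Otherwise $\pi_{\rm ref}(A)\ge1/(3C)$. Markov's inequality gives $\pi_{\rm ref}(\omega\ge C^{1/4})\le1/d$. A group therefore has one member in $A$ and all others below $C^{1/4}$ with probability at least
$$\frac d{3C}\Big(1-\frac1d\Big)^{d-1}\ge\frac d{3eC}.$$
Reward precision $1/b$ corresponds to a factor $e^J\le C^{1/4}$ in $\omega$. In such a group, a successful knockout must return the member of $A$. Each group thus supplies a member of $A$ with probability at least $d/(6eC)$, which proves the claim.

Let $y_*$ win a knockout on the shortlist with precision $\beta$ and error probability $\delta/4$. With probability at least $1-\delta/2$,
$$\omega(y_*)\ge t/e\ge1/(3e).\tag{8}$$
The groups cost $O(sCb^2)$. The shortlist has $O(sC^{3/4})$ members, so the last knockout costs $O(s^2C^{3/4}b^2J^2)$. Both costs are $O(s^2\Lambda)$ by (6).

**Finding the offset.** Run the test on fresh draws with $\theta=\beta$, so that $L=L_0:=e\,\omega(y_*)\le eC$. Let $a_0$ be its acceptance rate. For every anchor, (5) gives
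$$a_0\ge\tfrac1{36}\,\mathbb E\min\{\omega/L_0,1\}\ge\frac1{36eC},\qquad\Pr(u>C^{-1/2})\le36\sqrt C\,a_0.$$
By (7), the expected cost per acceptance is $O(b^2(1/a_0+J^2\sqrt C))=O(\Lambda)$.

Continue until $s'$ acceptances, where $s'$ is a sufficiently large constant multiple of $s$. Let $\hat L$ be the number of trials divided by $s'$. Chernoff's inequality gives $1/(2a_0)\le\hat L\le2/a_0$ with probability at least $1-\delta/2$. Call the calibration successful if this event and (8) both hold. This proves part (i).

On success, $L_0\ge t$, so (5) gives
$$\frac1{24L_0}\le\frac{\mathbb E[\omega\mathbf 1\{\omega\le t\}]}{8L_0}\le a_0\le\frac1{L_0}.$$
Hence $L_0/2\le\hat L\le48L_0$. Set
$$\theta=\max\{0,\ \beta+\beta\log(48C/\hat L)\}.$$
On success, the second entry gives $L=48CL_0/\hat L\in[C,96C]$. That entry is nonnegative because $L\ge C\ge\omega(y_*)$.

**Sampling.** Test fresh draws with this offset and output those accepted. Every text has $u=\omega/L\le1$, so its acceptance probability is exactly $\kappa\omega/L$. The outputs are therefore independent with law $\omega\pi_{\rm ref}=\pi^{\mathrm F}_\beta$. Each takes $L/\kappa\le768C$ trials in expectation.

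By (8), $e^\Delta=(\omega(y)/\omega(y_*))^\beta\le3e\,\omega(y)^\beta$. By (7), the expected cost of one trial is at most a constant times
$$b^2\,\mathbb E\Big[(1+\omega^\beta)\big(1+J^2\mathbf 1\{\omega>\sqrt C\}\big)\Big]\le b^2\Big(2+2J^2C^{-(1-\beta)/2}\Big).$$
Here we used $\mathbb E\omega^\beta\le1$, and $1\le\omega^\beta\le\omega\,C^{-(1-\beta)/2}$ on $\{\omega>\sqrt C\}$. If $\beta\ge1/2$, then $J\le2$. If $\beta<1/2$, then $J^2C^{-(1-\beta)/2}\le C^{-1/4}\log^2C=O(1)$. A trial thus costs $O(b^2)$. By Wald's identity, an output costs $O(b^2C)=O(\Lambda)$. This proves part (ii).

**The corollary.** A draw from class $z$ is accepted with probability proportional to $e^{f_\beta(z)/\beta}$, with a factor common to all classes. This gives the stated label probability. The score $f_\beta/\beta$ minimizes the logistic risk of every edge simultaneously. On a connected graph it is the unique minimizer up to a constant. At temperature one, its policy is proportional to $\rho_ze^{f_\beta(z)/\beta}$. □

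### B.4 Proof of Theorem 4 and Corollary 2

**Upper bound.** Apply Theorem 3 with $\delta=1/10$. Output the class frequencies $\hat p$ of $T=\lceil10\beta n/\varepsilon\rceil$ samples. Given a successful calibration,
$$\mathbb E\,\mathrm{KL}(\hat p\|p^{\mathrm F}_\beta)\le\mathbb E\chi^2(\hat p\|p^{\mathrm F}_\beta)=(n-1)/T.$$
The regret therefore exceeds $\varepsilon$ with probability at most $1/10$. Stop the protocol when its cost reaches a large constant multiple of $\Lambda T$. By Markov's inequality, this adds at most $1/10$ to the failure probability. The total is below $1/3$.

**Hard environments.** Put $g=\beta\log C$, $d=\lfloor n/2\rfloor$ and $\zeta=72\sqrt{2\varepsilon/\beta}\le1/2$. For $s\in\{\pm1\}^d$, a text in class $z$ has reward $g$ with probability $q_z$ and reward $0$ otherwise, where
$$q_{2i-1}=\frac{1+s_i\zeta}{2C},\qquad q_{2i}=\frac{1-s_i\zeta}{2C}.$$
If $n$ is odd, put $q_n=1/(2C)$. The normalizer $\mathbb Ee^{r/\beta}=1+(C-1)/(2C)$ lies in $[1,3/2]$ and does not depend on $s$. Each environment has coverage $C$, and
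$$s_i\big(p^{\mathrm F}_\beta(2i-1)-p^{\mathrm F}_\beta(2i)\big)\ge\frac\zeta{3n}.$$

**A successful learner distinguishes neighbors.** Estimate $s_i$ by the sign of $\hat p_{2i-1}-\hat p_{2i}$. Each wrong sign contributes at least $\zeta/(3n)$ to $\|\hat p-p^{\mathrm F}_\beta\|_1$. Since $d\ge n/3$, Pinsker's inequality shows that regret at most $\varepsilon$ leaves at most a fraction $9\sqrt{2\varepsilon/\beta}/\zeta=1/8$ of the signs wrong. The expected wrong fraction is thus at most $\frac13+\frac23\cdot\frac18=\frac5{12}$.

Let $P_s$ be the transcript law, and let $s^{(i)}$ be $s$ with sign $i$ flipped. Average uniformly over $s$ and $i$. The error in testing $s_i$ is at least $(1-\operatorname{avg}\mathrm{TV}(P_s,P_{s^{(i)}}))/2$. The average total variation is therefore at least $1/6$. Pinsker's and Jensen's inequalities give
$$\operatorname{avg}\mathrm{KL}(P_s\|P_{s^{(i)}})\ge1/18.\tag{9}$$

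**Information under adaptivity.** Reveal all clocks, which determine the rankings. Unpresented draws carry no information, so we may generate in advance $N$ texts per class, each with its own stream of clocks. The protocol's choices cancel in the likelihood ratio of a transcript. Its logarithm is then a sum over texts of the log ratios of their observed streams.

Condition on the protocol's randomness and on all streams but one. The number of presentations of the remaining text is a bounded stopping time for its own stream. Lemma A.4 therefore applies to each summand.

Flipping $s_i$ affects only classes $2i-1$ and $2i$, where $(q-q')^2/q'\le4\zeta^2/C$. If $N_i$ counts presentations from these classes, then
$$\mathrm{KL}(P_s\|P_{s^{(i)}})\le\frac{96\zeta^2}C\min\{g^2,1\}\,\mathbb E_sN_i.$$
Since $\sum_iN_i\le N$, inequality (9) yields
$$N\gtrsim\frac{nC}{\zeta^2\min\{g^2,1\}}\asymp\frac{\beta n\Lambda}\varepsilon.$$

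If exact rewards are revealed, each presented text contributes at most $\mathrm{KL}(\mathrm{Ber}(q)\|\mathrm{Ber}(q'))\le2(q-q')^2/q'$. The same argument gives $N\gtrsim\beta nC/\varepsilon$.

**The corollary.** Take $n=2$, $\varepsilon=10^{-5}\beta$, $T=2\cdot10^6$ and $c=1/(10T)$. Suppose a sampler has error at most $c$ and expected cost at most $N_0$. Then $T$ independent runs are within total variation $1/10$ of exact samples. Stopping at total cost $10TN_0$ gives a successful learner, as in the upper bound. The lower bound forces $N_0\gtrsim\Lambda$. □

## C PROOFS OF AUXILIARY RESULTS

**Calibration must be allowed to fail.** Suppose an almost surely terminating sampler were exact in every environment of coverage $2$. When all rewards are zero, it stops within $D$ draws with probability at least $1/2$, for some $D$. Now give half of the mass of each class reward $g>0$. Coverage is still $2$. With probability at least $2^{-D-1}$, the sampler draws only zero-reward texts and returns one. Their target mass tends to zero as $g\to\infty$, which is a contradiction.

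**The rate changes for $\beta>1$.** Take two singleton classes with uniform $\rho$. Give the first strength $1$, and the second strength $q^\beta$ or $(2q)^\beta$, where $q\le1/4$. Both environments have coverage $2$. Their targets have squared Hellinger distance of order $q$.

KL dominates squared Hellinger distance. If $q$ is a sufficiently large multiple of $\varepsilon/\beta$, no allocation therefore has regret at most $\varepsilon$ in both. Pairwise transcripts can be coupled to agree until the second class beats the first. Within $N$ comparisons this has probability at most $N(2q)^\beta$. Hence $N\ge(2q)^{-\beta}/3$, which is of order $\varepsilon^{-\beta}$ for fixed $\beta$. □
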